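# A Short Proof of Invisible Fingerprinting for Poisson Flows in M/M/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice marks Poisson packet flows by delaying their packets, and Bob must recognize the flows after they cross parallel $M/M/1$ queues that also carry other traffic. A warden, Willie, who lacks their codebook, must not notice the marking. Soltani, Goeckel, Towsley, and Houmansadr showed that when every flow is marked, on the order of $T/\log T$ flows can be traced in time $T$. Their proof combines a random-walk analysis of Alice's buffer with a coding theorem for the timing channel of a shared queue. We give a short proof that needs neither. Alice falls a constant time behind each flow and uses one secret bit per time frame to decide which half of the frame is sent first. Bob counts packets. In the same model, with the queues uniformly bounded away from instability, this traces $cT$ flows, where $c>0$ depends on the error tolerances and the network. We also give a self-contained proof of their theorem for a marked subset unknown to Willie, with the same exponent.

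## I. Introduction

Encryption hides the contents of packets but not their timings. A party who perturbs the timings of a flow entering an anonymity network may therefore be able to recognize that flow when it leaves. The perturbation must survive queueing inside the network, and it must escape the notice of whoever guards the network.

Many such methods have been proposed. Wang and Reeves [4] mark flows through inter-packet delays. Pyun et al. [5] store a bit in the difference between the packet counts of adjacent intervals. Kiyavash et al. [6] show that interval-based marks can be exposed by examining several flows together. Cao et al. [7] study the stability of the buffer of a marker who can delay packets but cannot advance them.

Soltani, Goeckel, Towsley, and Houmansadr [1], [2] obtain guarantees against every statistical test for Poisson flows crossing $M/M/1$ queues. Their main result [1, Theorem 1] is that Alice can fingerprint all of her flows, invisibly and reliably, for a number of flows of order $T/\log T$. Their second result [1, Theorem 2] allows exponentially many fingerprinted flows if these are hidden among a much larger number of untouched flows.

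The proofs in [1], [2], which are the only earlier ones we know, let a fingerprint dictate every release time. Alice may then be told to send a packet that has not arrived. The probability of this event is controlled by a random-walk estimate from [3]. Decoding is delegated to the capacity results of Anantharam and Verdú [8] and Liu and Srikant [9]. The two requirements are then balanced with the Lambert-W function.

We ask whether these steps can be avoided by letting Alice rearrange only the timings of packets she already holds. The contributions are as follows, all in the model of [1] as recalled in Section II.

- We prove [1, Theorem 1] with $T/\log T$ improved to $cT$ (Theorem 1). Alice cannot run out of packets, and the only property of the queues that is used is a bound on their mean length.
- We prove [1, Theorem 2] with its full exponent (Theorem 2). The volume of a simplex replaces the cited coding theorems.
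- Both proofs extend to unequal rates bounded away from zero, and to the case where Bob also sees unmarked flows (Theorems 3 and 4).

Several ingredients are borrowed. The two phases and the initial slowing of the flow come from [1], [3]. Hiding a bit in the order of two exchangeable objects is due to Ryabko and Ryabko [11], who relate it to a device of von Neumann [12]. Reading a bit from two adjacent counts is as in [5]. In Theorem 2, Bob uses the busy-time statistic of [8], whose robustness was established by Sundaresan and Verdú [10]. Lemma 1 is a geometric form of the time-reversal argument familiar from that theory (see, e.g., [13]), and the second-moment calculation for a random subset is standard [14]. What we add is the observation that a constant lag lets these ideas replace the buffer analysis and, for the main theorem, the capacity theory as well.

Section II fixes the model. Section III proves the main theorem, and Section IV treats subsets. Sections V and VI give the extensions. Section VII compares the proofs, and Section VIII concludes.

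## II. System Model, Definitions, and Metrics

### A. System Model

Alice receives $M$ independent Poisson flows of rate $\lambda$ during $[0,T]$. She may delay packets, but may not insert, delete, or reorder them. She fingerprints $m$ of the flows using a random codebook shared with Bob. Willie knows the scheme but not the codebook, and he sees the times at which packets leave Alice on all $M$ links. As in [1], probabilities are averaged over the codebook.

Flow $i$ then enters its own first-in-first-out (FIFO) queue, where it is called the *main flow*. Service times are exponential with rate $\mu_i$, and the queue also serves interfering Poisson traffic of rate $\lambda_i'\ge0$. Each queue starts empty or in equilibrium. The input flows, codebook, interfering traffic, service times, and initial contents are independent. Bob sees the departure times of the fingerprinted flows up to time $T$, without knowing which flow is which.

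Logarithms are natural. Put

$$
\rho_i=\frac{\lambda}{\mu_i-\lambda_i'},\qquad \rho=\sup_i\rho_i,\qquad K=\frac{\rho}{1-\rho},\qquad C=\lambda\log\frac1\rho .
$$

This $C$ is the constant of [1]. As there, it is positive and does not depend on $T$. Thus $\lambda>0$ and $\rho<1$ are fixed.

**Fact 1.** *Suppose the main flow entering queue $i$ is Poisson with a rate that may vary in time but never exceeds $\lambda$. Let $Q(t)$ be the number of its packets in the queue, including any in service. Then there is a coupling with $Q(t)\le Q^*(t)$ for all $t$, where $Q^*$ is the same count in the equilibrium queue with main rate $\lambda$. Moreover,*

$$
\mathbb E\,Q^*(t)\le K,\qquad \mathbb P(Q^*(t)>0)=\rho_i .
$$

**Proof.** Add independent Poisson packets to raise the main rate to $\lambda$. If the queue starts empty, also add an equilibrium initial content. Under FIFO, extra packets make no packet leave earlier, so $Q\le Q^*$. The length of an equilibrium $M/M/1$ queue is geometric on $\{0,1,\dots\}$, here with mean $(\lambda+\lambda_i')/(\mu_i-\lambda-\lambda_i')$. Each packet belongs to the main flow independently with probability $\lambda/(\lambda+\lambda_i')$. Thinning preserves the geometric family, so $Q^*(t)$ is geometric with mean $\lambda/(\mu_i-\lambda-\lambda_i')=\rho_i/(1-\rho_i)$. ∎

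### B. Definitions

Willie tests $H_0$, under which Alice forwards the flows unchanged, against $H_1$, under which she fingerprints. His error probability $\mathbb P_{\rm e}^{(\rm w)}$ is the average of his false-alarm and missed-detection probabilities.

**Definition 1** (Invisibility). A scheme is *$\epsilon$-invisible* if every test has $\mathbb P_{\rm e}^{(\rm w)}\ge\frac12-\epsilon$.

**Definition 2** (Reliability). A fingerprinted flow *fails* if Alice lacks a packet when she must send one, or if Bob does not output its fingerprint. An unmarked flow seen by Bob fails if he outputs any fingerprint. A scheme is *$\zeta$-reliable* if each flow has failure probability $\mathbb P_{\rm f}\le\zeta$.

Tracing flows invisibly and reliably, in the sense of [1], means meeting both conditions for any prescribed $\epsilon,\zeta>0$ as $T\to\infty$.

Let $\Lambda$ be the likelihood ratio of Willie's observations, and let $\mathbb E_0$ denote expectation under $H_0$. The best test has error $\frac12-\frac14\mathbb E_0|\Lambda-1|$, and $\mathbb E_0|\Lambda-1|\le(\mathbb E_0\Lambda^2-1)^{1/2}$. Hence a scheme is $\epsilon$-invisible whenever

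$$
\mathbb E_0\Lambda^2\le1+16\epsilon^2. \tag{1}
$$

## III. Scenario 1: All Flows Are Fingerprinted

Here $m=M$. Define the *imbalance* of a flow in a time interval as the number of packets in the first half minus the number in the second half. In an interval of length $L$, a Poisson flow has an imbalance of order $\sqrt{\lambda L}$, whereas the queue changes it by an amount with bounded mean. For large $L$, its sign therefore survives the queue. Alice will choose this sign. We set $\operatorname{sgn}0=+1$.

**Theorem 1.** *In the model of Section II, for all $\epsilon,\zeta\in(0,1)$ there is $c=c(\epsilon,\zeta,\lambda,\rho)>0$ with the following property. For all large $T$ and all $m=M\le cT$, Alice can fingerprint every flow by a scheme that is $\epsilon$-invisible and $\zeta$-reliable.*

**Proof.** **Construction:** Let $h=64K/\zeta$. By the central limit theorem, we can fix $L$ so large that the imbalance $X$ of a rate-$\lambda$ Poisson flow in an interval of length $L$ satisfies

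$$
\mathbb P(|X|\le h)\le\zeta/16. \tag{2}
$$

For $T>2L$, let $n=\lfloor T/(2L)\rfloor$ and $T_1=T-nL\ge T/2$. Divide $(T_1,T]$ into $n$ *frames* of length $L$. Each flow receives an independent uniform fingerprint $b\in\{-1,+1\}^n$.

- *Phase 1.* A packet arriving at time $t\le T_1-L$ is released at time $tT_1/(T_1-L)$. At time $T_1$, Alice is thus $L$ behind the flow.
- *Phase 2.* Every later packet is provisionally scheduled for $L$ after its arrival. When frame $j$ begins, Alice already holds all packets scheduled in it. If the sign of their imbalance differs from $b_j$, she exchanges the two halves of the frame's schedule. She sends the packets at the resulting times, in their order of arrival.

For each observed flow, Bob computes its imbalance $Y_j$ in every frame $j$. He accepts a fingerprint if it differs from $(\operatorname{sgn}Y_1,\dots,\operatorname{sgn}Y_n)$ in at most $n/4$ places. If exactly one fingerprint is accepted, he outputs it. Otherwise he outputs none.

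**Analysis:** (*Invisibility*) Given the arrivals, the decisions to exchange are independent fair coin flips, because the $b_j$ are. Any fixed set of exchanges preserves the law of the Poisson process. Hence the released flows are independent Poisson processes, of rate $\lambda(1-L/T_1)$ up to time $T_1$ and rate $\lambda$ afterwards.

If $N_i$ is the number of packets on link $i$ up to time $T_1$, the likelihood ratio of that link is $\Lambda_i=e^{\lambda L}(1-L/T_1)^{N_i}$. Since $\mathbb E_0z^{N_i}=e^{\lambda T_1(z-1)}$,

$$
\mathbb E_0\Lambda_i^2=e^{\lambda L^2/T_1}. \tag{3}
$$

Therefore $\mathbb E_0\Lambda^2\le e^{2m\lambda L^2/T}$.

(*Reliability*) Alice never lacks a packet. Fix a flow, and let $X_j$ be its imbalance in frame $j=(s,s+L]$ as it leaves Alice. By construction, $b_jX_j=|X_j|$. In any interval, departures equal arrivals minus the increase of $Q$, so

$$
Y_j=X_j+Q(s)-2Q(s+L/2)+Q(s+L).
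$$

Fact 1 gives $\mathbb E|Y_j-X_j|\le4K$. By (2) and Markov's inequality,

$$
\mathbb P(\operatorname{sgn}Y_j\ne b_j)\le\mathbb P(|X_j|\le h)+\mathbb P(|Y_j-X_j|>h)\le\zeta/8 .
$$

By Markov's inequality again, more than $n/4$ signs are wrong with probability at most $\zeta/2$.

Any other fingerprint is independent of this flow, so its number of disagreements is binomial with parameters $n$ and $1/2$. By Hoeffding's inequality [15], it is accepted with probability at most $e^{-n/8}$. Thus

$$
\mathbb P_{\rm f}\le\zeta/2+me^{-n/8}. \tag{4}
$$

(*Number of flows*) Take $c=\log(1+16\epsilon^2)/(2\lambda L^2)$. For $m\le cT$, condition (1) holds. The last term of (4) tends to zero because $n$ grows linearly in $T$. ∎

Every $m=\mathcal O(T/\log T)$ is eventually below $cT$, whatever $\epsilon$ and $\zeta$ are. Theorem 1 therefore contains [1, Theorem 1].

## IV. Scenario 2: A Subset of the Flows Is Fingerprinted

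Now Alice fingerprints a set $S$ of $m$ flows that is unknown to Willie. From his point of view, $S$ is uniform among the subsets of size $m$. To reach the exponent $C$, Alice must send more than one bit per frame. She keeps the number of packets in each frame and lets the fingerprint choose their positions. The following lemma bounds the chance that a wrong schedule explains Bob's observations. We write $|\cdot|$ for the length of a set of times.

**Lemma 1.** *Fix real numbers $d_1,\dots,d_N$ and $r>0$. Let $a_1<\dots<a_N$ be $N$ independent uniform points of an interval of length $\tau$, listed in order. Then*

$$
\mathbb P\Big(a_l\le d_l\text{ for all }l,\ \text{ and }\ \Big|\bigcup_l[a_l,d_l]\Big|\le r\tau\Big)\le r^N .
$$

**Proof.** Put $s_l=\min(a_{l+1},d_l)-a_l$, with $a_{N+1}=\infty$. On the stated event, $s_l\ge0$ and the intervals $[a_l,a_l+s_l)$ are disjoint subsets of the union. So $s$ lies in the simplex $\{s\ge0:\sum_l s_l\le r\tau\}$, which has volume $(r\tau)^N/N!$. The map $a\mapsto s$ preserves volume: replace $a_1$ by $s_1$, then $a_2$ by $s_2$, and so on, each step reflecting one coordinate while the others are fixed. Finally, $a$ has density $N!/\tau^N$. ∎

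**Theorem 2.** *In the model of Section II, for all $\epsilon>0$ and $R\in(0,C)$ there is $c=c(\epsilon,R,\lambda,\rho)>0$ with the following property. If*

$$
m\le\min\{M,\ c\sqrt{MT},\ e^{RT}\}, \tag{5}
$$

*then Alice can fingerprint a uniformly random set of $m$ flows so that the scheme is $\epsilon$-invisible for large $T$, and $\mathbb P_{\rm f}\to0$ for each fingerprinted flow. The limit is taken with the rates of that flow's queue fixed. It is uniform over the flows if the $\mu_i$ are bounded.*

**Proof.** **Construction:** Since $R<C$, we can fix $\delta>0$ so small that $r=\rho+\delta<1$ and

$$
\gamma:=(1-\delta)\lambda\log(1/r)-\delta\quad\text{satisfies}\quad(1-\delta)\gamma>R. \tag{6}
$$

Fix $L$ with $1+\log(1+\lambda L)<\delta L$. Let $n=\lfloor(1-\delta)T/L\rfloor$, $T_2=nL$, and $T_1=T-T_2\ge\delta T$. Phase 1, the frames, and the provisional schedule are as in Section III.

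A fingerprint now consists of an infinite sequence of independent uniform points in each frame. For a vector of counts $k=(k_1,\dots,k_n)$, let $a(k)$ be the schedule formed by the first $k_j$ points of the $j$th sequence, for $j=1,\dots,n$. Alice uses $a(\kappa)$, where $\kappa_j$ is the number of packets provisionally scheduled in frame $j$. She holds these packets when the frame begins. The law $\pi$ of $\kappa$ is that of $n$ independent Poisson variables of mean $\lambda L$. Hence $a(\kappa)$ is a Poisson process of rate $\lambda$, independent of Phase 1.

Call $k$ *typical* if $\pi(k)\ge e^{-\delta T_2}$ and $\sum_jk_j\ge(1-\delta)\lambda T_2$. For an observed flow, Bob lists the departure times in $(T_1,T]$ as $d_1\le d_2\le\cdots$, continuing the list with $T,T,\dots$. A schedule $a_1<\dots<a_N$ *fits* if, for some integer $0\le u\le T$,

$$
a_l\le d_{u+l}\text{ for all }l,\qquad\Big|\bigcup_l[a_l,d_{u+l}]\Big|\le rT_2. \tag{7}
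$$

Bob accepts a fingerprint if its schedule $a(k)$ fits for some typical $k$. As before, he outputs it if it is the only one accepted.

**Analysis:** (*Invisibility*) The likelihood ratio $\Lambda$ is the average of $\prod_{i\in S}\Lambda_i$ over $S$. Let $S'$ be an independent copy of $S$, and put $x=e^{\lambda L^2/T_1}-1$. A fixed set of $v$ flows lies in $S'$ with probability at most $(m/M)^v$. So (3) and $\mathbb E_0\Lambda_i=1$ give

$$
\mathbb E_0\Lambda^2=\mathbb E(1+x)^{\#(S\cap S')}\le\sum_{v=0}^m\binom mv\Big(\frac{xm}{M}\Big)^v\le e^{xm^2/M}. \tag{8}
$$

(*Reliability*) Consider first the true fingerprint. The geometric law maximizes entropy on $\{0,1,\dots\}$ for a given mean, so each $\kappa_j$ has entropy at most $1+\log(1+\lambda L)<\delta L$. The weak law of large numbers, applied to $-\log\pi(\kappa)$ and $\sum_j\kappa_j$, shows that $\kappa$ is typical with probability tending to one.

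Take $u=Q(T_1)$, which exceeds $T$ with probability at most $K/T$. By FIFO, the $l$th packet of Phase 2 has $a_l\le d_{u+l}$ and is in the queue throughout $[a_l,d_{u+l})$. The length of the union in (7) is therefore at most the time in $(T_1,T]$ during which $Q^*>0$. The list of packet types (main or interfering) in the equilibrium queue is a stationary, positive recurrent Markov chain. Its time averages converge to their equilibrium means [16, Theorem 3.8.1]. Since $\mathbb P(Q^*(t)>0)=\rho_i<r$,

$$
\mathbb P\Big(\int_{T_1}^T\mathbf 1\{Q^*(t)>0\}\,dt>rT_2\Big)\to0. \tag{9}
$$

Thus the true fingerprint is accepted with probability tending to one. Only (9) depends on the particular queue, and the Appendix shows that it is uniform when the $\mu_i$ are bounded.

Now condition on the observed flow and consider any other fingerprint, which is independent of it. Typical vectors satisfy $1\le e^{\delta T_2}\pi(k)$, so

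$$
\mathbb P(\text{accepted})\le e^{\delta T_2}\sum_{k\text{ typical}}\pi(k)\,\mathbb P(a(k)\text{ fits}).
$$

The sum is at most the probability that a rate-$\lambda$ Poisson process on $(T_1,T]$ has at least $(1-\delta)\lambda T_2$ points and fits. Condition on its number of points and apply Lemma 1 for each $u$. This gives

$$
\mathbb P(\text{accepted})\le e^{\delta T_2}(T+1)\,r^{(1-\delta)\lambda T_2}=(T+1)e^{-\gamma T_2}. \tag{10}
$$

(*Number of flows*) For large $T$ we have $x\le2\lambda L^2/(\delta T)$. With $c^2=\delta\log(1+16\epsilon^2)/(2\lambda L^2)$, inequalities (5) and (8) imply (1). Since $T_2\ge(1-\delta)T-L$, it follows from (6) that $e^{RT}$ times the bound (10) tends to zero. Hence, with probability tending to one, no wrong fingerprint is accepted. ∎

Condition (5) holds for large $T$ in each of the three regimes of [1, Theorem 2], where $C_1,C_2\in(0,C)$ are arbitrary:

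- If $m=M=\mathcal O(1)$, take any $R$.
- If $m=o(\min\{\sqrt M,e^{TC_1}\})$, take $R=C_1$.
- If $M=\omega(e^{2TC})$ and $m=\Theta(e^{TC_2})$, take $R\in(C_2,C)$.

In [1], Willie is modeled as regarding each flow as marked independently with probability $m/M$. In that model $\mathbb E_0\Lambda^2=(1+xm^2/M^2)^M$, so the final bound in (8) holds as well.

## V. Extension to Arbitrary Rates

Let flow $i$ have rate $\lambda_i$. As in [1], each party knows the rate of every flow that it observes.

**Theorem 3.** *Theorems 1 and 2 hold for unequal rates, provided that $\lambda:=\inf_i\lambda_i>0$ and $\rho:=\sup_i\lambda_i/(\mu_i-\lambda_i')<1$ are fixed.*

**Proof.** Keep $L$, $n$, and $T_1$. On flow $i$, use lag and frame length $L_i=L\lambda/\lambda_i\le L$. After the $n$th frame, forward packets with delay $L_i$. Each frame still has mean count $\lambda L$, and Fact 1 applies with $\lambda_i$ in place of $\lambda$. The exponent in (3) does not increase, because $\lambda_iL_i^2\le\lambda L^2$.

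In Theorem 2, Bob uses the window $(T_1,T_1+nL_i]$, pads his list with its right endpoint, and replaces $rT_2$ by $rnL_i$ in (7). The typical set is unchanged. Lemma 1 does not depend on the length of the window, so (10) still holds, and (9) holds for the new window. ∎

The resulting $C=\lambda\log(1/\rho)$ is the constant $C'$ of [1]. This proves [1, Theorems 3.1 and 3.2].

## VI. Mixing Flows With and Without Fingerprints

**Theorem 4.** *Theorems 1–3 remain true if Bob also observes unmarked flows that are independent of the codebook. For each such flow, $\mathbb P_{\rm f}\to0$.*

**Proof.** The bounds for a wrong fingerprint used only its independence from the observed flow. For an unmarked flow they apply to all $m$ fingerprints. Its failure probability is therefore at most $me^{-n/8}$ in Scenario 1 and $m(T+1)e^{-\gamma T_2}$ in Scenario 2. ∎

The case without interfering traffic gives [1, Theorems 4.1 and 4.2].

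## VII. Discussion

### A. Source of the simplification

Storing about $w$ packets from each of $m$ flows by slowing them for a time of order $T$ is invisible when $mw^2/T$ is small. In [1], the codeword is independent of the arrivals, so the buffer performs a random walk. A codeword lasting a time of order $\log m$ then needs $w$ of order $\sqrt{\log m}$, which leads to $m\log m=\mathcal O(T)$.

Here each frame releases exactly the packets received during the preceding $L$ time units. A constant $w=\lambda L$ suffices however long the fingerprint is, and Alice delays no packet by more than $2L$. The fingerprint in Theorem 1 can thus occupy half of the available time while carrying only $\log m=\mathcal O(\log T)$ nats. At such a low rate, no capacity theorem is needed.

### B. Scope

Like the theorems of [1], ours are achievability results, and we do not claim that linear growth is optimal. The constants have not been optimized, so the improvement is asymptotic. In Theorem 2 the exponent $R$ is fixed below $C$, as in the statement of [1, Theorem 2]. We do not treat exponents that approach $C$ with $T$, or the further variant [1, Theorem 4.3].

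## VIII. Conclusion

For Poisson flows crossing uniformly stable $M/M/1$ queues, a constant lag and secret exchanges of half-frames allow a number of flows linear in $T$ to be traced invisibly and reliably. The proof uses a Poisson second moment, the mean queue length, and elementary tail bounds. The same lag, together with the volume of a simplex, recovers the exponent of [1] when the fingerprinted flows form a hidden subset.

## Appendix

**Uniformity in (9).** Generate the equilibrium queue from its arrivals and an independent Poisson clock of rate $\mu_i$ that removes the first packet whenever there is one. Put $Z_t=\mathbf 1\{Q^*(t)>0\}$. For $s<t$, start an empty copy of the queue at time $s$, driven by the same arrivals and clock. The copy is independent of $Z_s$ and never holds more packets than the original. The two therefore agree once the original has emptied. Hence $\operatorname{Cov}(Z_s,Z_t)\le\mathbb P(B>t-s)$, where $B$ is the time to empty from equilibrium.

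Let $g=\mu_i-\lambda-\lambda_i'\ge\lambda/K$. The mean queue length is at most $\mu_i/g$, and the mean time to reduce the length by one is $1/g$. So $\mathbb EB\le\mu_iK^2/\lambda^2$. The integral in (9) has mean at most $\rho T_2$ and variance at most $2T_2\,\mathbb EB$. By Chebyshev's inequality, the probability in (9) is at most

$$
\frac{2\mu_iK^2}{\lambda^2\delta^2T_2}.
$$

For unequal rates, $\lambda^2T_2$ is replaced by $\lambda_i^2nL_i\ge\lambda^2T_2$, so the same bound holds.
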